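# A Sharp Rank Threshold for the Over-Parameterized Logistic PCA Landscape with Implications for Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Logistic PCA, and exponential family PCA more generally, fits a factored matrix of natural parameters by local search. Under restricted strong convexity, a search rank proportional to the true rank removes every spurious local minimum. Likelihoods for binary and count data flatten at infinity, so those theorems do not apply to them globally. We show that their conclusion fails too, even for fully observed, noiseless $n\times n$ data with bounded logits. With true rank one, logistic PCA can have a spurious local minimum at any search rank up to $c\sqrt n$, and these minima survive sampling of binary data. With true rank six, it can have one at any search rank from $6$ to $n-1$, so the worst-case threshold is exactly $n$. The latter construction extends to Poisson, negative binomial and softmax losses. We then determine what restores a benign landscape. With weight decay $\lambda$ and logits of nuclear norm $O(n)$, the necessary and sufficient search rank for logistic PCA is $\Theta(\min\{n,1+n/\lambda\})$. Without weight decay, constant-factor over-parameterization suffices for weak, incoherent signals.

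## 1 Introduction

Exponential family PCA extends principal component analysis to binary and count data (Collins et al., 2001). Each entry of a data matrix is modeled by a one-parameter exponential family. The natural parameters form a matrix $M=UV^\top$ with $U,V\in\mathbb R^{n\times r}$, and the likelihood is optimized over the factors. Collins et al. asked whether non-global stationary points are always saddles, as in the Gaussian case, and under which conditions local search reaches a global minimum. For arbitrary data one expects trouble, since the problem locally resembles weighted low-rank approximation (Srebro and Jaakkola, 2003). We study the most favorable form of their question, in which the model is correct and the search rank may exceed the true rank: *if the data come from a bounded matrix of rank $r_\star$, how large must $r$ be to remove all spurious local minima?*

Recent landscape theory suggests the answer $r=O(r_\star)$. Building on R. Y. Zhang (2025), B. Zhang et al. (2026) show for cross-entropy fine-tuning that extra rank compensates for poor restricted conditioning. Their certificate uses the weakest direction of the current factors to probe the part of the target that the factors miss. The more spare directions there are, the cheaper this probe becomes. A global guarantee of this kind needs a positive curvature bound at every candidate matrix, and a saturating likelihood has none. Kim et al. (2025) likewise leave open an alternative in which training stops at a solution of high rank and large magnitude. These results do not say whether such minima occur for a correctly specified low-rank model, or whether more rank removes them.

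In this work, we use the same certificate in both directions. It shows that a spurious minimum must keep all $r$ of its singular values large. Saturation makes this affordable at every rank, which leads to our counterexamples. Weight decay charges for each singular value, which leads to a matching positive result.

**Main Contributions:**

- We show that no search rank depending only on the true rank and the size of the entries gives a benign landscape, already for logistic PCA with $r_\star=1$ (Theorem 4.3). With $r_\star\le6$, no rank below $n$ is enough, for all standard count families (Theorem 4.4). The excess loss per entry is bounded below by a constant.
- We prove a rank condition under weight decay that needs no lower curvature bound (Theorem 5.1), and show that it has the optimal order for logistic PCA (Corollary 5.2). We also give a global guarantee for the unregularized loss with weak signals (Theorem 5.3).

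## 2 Related Work

**Generalized PCA.** Exponential family factorizations underlie word embeddings (Cotterell et al., 2017) and dimension reduction for single-cell counts (Townes et al., 2019). Convex estimators are well understood statistically (Davenport et al., 2014). For the factored logistic loss, Zhu et al. (2018) and Bi and Lavaei (2021) exclude spurious minima in bounded regions, or after strong convexity has been added.

**Rank over-parameterization.** For restricted condition number $\kappa$, a rank of order $\kappa^2r_\star$ suffices (R. Y. Zhang, 2025; B. Zhang et al., 2026). McRae and Zhang (2026) prove the sharp condition $\kappa<1+2\sqrt{r/r_\star}$ for asymmetric factors with weight decay. McRae (2026) weakens the upper curvature requirement but retains the lower one. For the losses studied here, the global condition number is infinite.

**Counterexamples.** McRae and Zhang (2026) show that extra rank can create spurious minima, using a specially designed measurement operator. Bhojanapalli et al. (2018) construct semidefinite programs with spurious second-order points at very large rank. Josz and Lai (2022) analyze rank-one $\ell_1$ factorization, where spurious minima require zero entries in the target. In our examples the loss is a standard smooth likelihood and every entry is observed. Only the low-rank target is chosen.

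## 3 Preliminaries

**Exponential family PCA.** Let $\psi$ be a log-partition function on an open interval, with $\psi''>0$ and mean function $\mu=\psi'$. For data $Y\in\mathbb R^{n\times n}$ and $\lambda\ge0$, define
$$
L(M)=\sum_{k,l}\big(\psi(M_{kl})-Y_{kl}M_{kl}\big),\qquad
h_\lambda(U,V)=L(UV^\top)+\frac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big).
$$
Logistic PCA has $\psi(\theta)=\log(1+e^\theta)$. The *noiseless instance* with target $M^\star$ has $Y=\mu(M^\star)$ entrywise, so $M^\star$ is the unique minimizer of $L$. We write $\|\cdot\|_{\max}$ for the largest absolute entry.

Let $F_\lambda(M)=L(M)+\lambda\|M\|_*$. Then $h_\lambda(U,V)\ge F_\lambda(UV^\top)$, with equality when $U^\top U=V^\top V$. A second-order stationary point (SOSP) has zero gradient and positive semidefinite Hessian. A local minimum is *spurious* if its value exceeds $\inf h_\lambda$.

**Count families.** Our general construction uses only the left tail of $\psi$.

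**Assumption 3.1 (Exponential saturation).** There are $\gamma>0$ and $\theta_c$ such that both $\mu(\theta)$ and $\psi''(\theta)$ lie in $[\gamma e^\theta,2\gamma e^\theta]$ for all $\theta\le\theta_c$.

This holds whenever $\psi(\theta)=\log\sum_{j\ge0}c_je^{j\theta}$ with $c_0,c_1>0$, since both functions are then asymptotic to $(c_1/c_0)e^\theta$. It covers the Bernoulli, binomial, Poisson and negative binomial families.

**The weakest-direction certificate.** We use the following form of the probe described in the introduction. Closely related inequalities appear in Ha et al. (2020) and Kim et al. (2025). The rank-deficient case goes back to Burer and Monteiro (2003) and Bach et al. (2008).

**Lemma 3.2.** *Suppose $\psi''\le\beta$ on $\mathbb R$. Let $(U,V)$ be an SOSP of $h_\lambda$, let $M=UV^\top$ have compact SVD $P\Sigma Q^\top$, and let $G=\nabla L(M)$. Then*
$$
GQ=-\lambda P,\qquad G^\top P=-\lambda Q,\qquad \|G\|_{\rm op}\le\lambda+\beta\sigma_r(M).\tag{1}
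$$
*If $\operatorname{rank}M<r$ or $r\ge n$, then $M$ minimizes $F_\lambda$ and $(U,V)$ minimizes $h_\lambda$.*

## 4 Saturation Traps and Rank Thresholds

### 4.1 Definition of a Saturation Trap

Partition the $n$ indices into $N=r+1$ nonempty *types* of sizes $m_i$. Let $\Pi$ be the orthogonal projector onto vectors that are constant on each type. For such vectors, and for matrices that are constant on the corresponding blocks, subscripts $i,j$ denote the values on types.

**Definition 4.1.** A symmetric block-constant matrix $M$ is a *saturation trap* if there is a type-constant vector $a$ with no zero entry such that:

- **(T1)** $\nabla L(M)=\lambda\Pi-aa^\top$;
- **(T2)** $Ma=0$;
- **(T3)** for every nonconstant $\xi\in\mathbb R^N$,
$$
\mathcal E(\xi):=\sum_{i<j}m_im_j\left(a_ia_jM_{ij}-\frac{a_i^2a_j^2}{\psi''(M_{ij})}\right)(\xi_i-\xi_j)^2>0 .
$$

Condition (T3) does not involve the curvature on the diagonal blocks, so those blocks may be deeply saturated.

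**Proposition 4.2 (Traps are local minima).** *A saturation trap has the form $M=-XX^\top$ with $X\in\mathbb R^{n\times r}$ of full column rank. There is $c_0>0$ such that*
$$F_\lambda(M+H)\ge F_\lambda(M)+c_0\|H\|_F^2$$
*for all sufficiently small $H$ with $\operatorname{rank}(M+H)\le r$. In particular, $(X,-X)$ is a local minimum of $h_\lambda$.*

### 4.2 Main Landscape Results

The certificate indicates where to look for traps. Take $\lambda=0$ and a residual $G$ of operator norm of order $n$. By (1), all $r$ singular values of $M$ must be at least of order $n$. Under strong convexity this costs order $(r-r_\star)n^2$ in loss, which is why extra rank helps. A saturating loss grows only linearly. A diagonal block of side $n/r$ with entries of order $-r$ supplies a singular value of order $n$ at cost $O(n^2/r)$. All $r$ directions can therefore be occupied at total cost $O(n^2)$.

We choose the depths of these blocks by a fixed-point argument that enforces (T2). Stability is then limited by pairs of similar types, whose curvature is of the order of their squared latent distance. Condition (T3) holds when the inverse squared distances have a small enough sum. On a line, this leaves room for about $\sqrt n$ types.

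**Theorem 4.3 (Rank-one targets).** *There is an absolute constant $c>0$ such that, for the logistic loss and any $1\le r\le c\sqrt n$, there is a target $M^\star=xx^\top$ with $x\in[1/50,7]^n$ whose noiseless objective $h_0$ has a local minimum of value at least $\inf h_0+cn^2$.*

In three latent dimensions the inverse squared distance is integrable, and every index can be its own type.

**Theorem 4.4 (Every search rank below $n$).** *Under Assumption 3.1, there are $B,c>0$ depending only on $\psi$, and an absolute $n_0$, with the following property. Let $n\ge n_0$ and $r\le n-1$, and suppose that one of the following holds:*

- *(a) $r\ge6$, $\;0\le\lambda\le cn/r^{5/3}$, and $k=6$;*
- *(b) $r\ge80$, $\;0\le\lambda\le cn/r$, and $k=17\log r$.*

*Then there is a target with*
$$
\operatorname{rank}M^\star\le k,\qquad \|M^\star\|_{\max}\le B,\qquad \|M^\star\|_*\le Bn
$$
*whose noiseless objective $h_\lambda$ has a local minimum of value at least $\inf h_\lambda+cn^2$.*

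For logistic PCA, Lemma 3.2 shows that the range $r\le n-1$ cannot be enlarged. The next statement replaces exact means by actual binary observations.

**Proposition 4.5 (Sampled data).** *Fix a logistic instance from Theorem 4.3 or 4.4 with $\lambda=0$. Repeat each row and column $t$ times, let $n$ be the new size, and draw $Y_{kl}\sim\mathrm{Bernoulli}(\mu(M^\star_{kl}))$ independently. With probability tending to one as $t\to\infty$, $h_0$ has a local minimum of value at least $L(M^\star)+cn^2/2$ at the same search rank.*

The Poisson construction also transfers to multiclass cross-entropy. With $Y=\exp(M^\star)$ entrywise, let
$$
S(M)=-\sum_{k,l}Y_{kl}\log\frac{e^{M_{kl}}}{\sum_{l'}e^{M_{kl'}}}.
$$
Up to normalization, this is the population loss of the full-softmax skip-gram model with true logits $M^\star$.

**Corollary 4.6 (Softmax).** *There are absolute $B,c>0$ such that, for all even $n\ge n_0$ and even $r$ with $6\le r\le n-2$, some target of rank at most six with $\|M^\star\|_{\max}\le B$ gives $S(UV^\top)$ a local minimum of value at least $S(M^\star)+cn^2$.*

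The proofs are in Appendix B. In each noiseless example, the curvature at the target is bounded above and below independently of $n$ and $r$ (modulo row shifts for softmax). Good conditioning near the solution therefore cannot replace the global curvature assumption in existing rank guarantees.

## 5 Towards a Benign Landscape via Weight Decay and Signal Strength

### 5.1 The Rank Threshold under Weight Decay

With weight decay, stationarity forces the residual to equal $-\lambda$ along each singular direction in use. Each direction thus contributes slack against any reference matrix whose residual is smaller than $\lambda$. B. Zhang et al. (2026) use only the sign of the corresponding slack term. Keeping its size allows us to dispense with the lower curvature bound.

**Theorem 5.1 (Global optimality without strong convexity).** *Suppose $\psi''\le\beta$ on $\mathbb R$, and let $Y$ be arbitrary. Let $M^\circ$ be any matrix with $\nu:=\|\nabla L(M^\circ)\|_{\rm op}<\lambda$. If*
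$$
r>\frac{\lambda+\nu}{(\lambda-\nu)^2}\,\beta\|M^\circ\|_*,\tag{2}
$$
*then every SOSP of $h_\lambda$ is a global minimum, and its product minimizes $F_\lambda$.*

For noiseless data, (2) reads $r>\beta\|M^\star\|_*/\lambda$. For sampled binary data, $M^\circ=M^\star$ gives $\nu=O(\sqrt n)$ with high probability, and any $\lambda\ge2\nu$ costs at most a factor of six. The regularized counterexamples of McRae and Zhang (2026) lie on the excluded boundary $\nu=\lambda$.

Take $B$ from Theorem 4.4. Let $r_{\rm crit}(n,\lambda)$ be the least $r_0\ge1$ such that no noiseless instance has a spurious local minimum when $r\ge r_0$, $\operatorname{rank}M^\star\le r$, $\|M^\star\|_{\max}\le B$ and $\|M^\star\|_*\le Bn$.

**Corollary 5.2 (Sharp order).** *For the Bernoulli and binomial families, $n\ge n_0$ and $\lambda>0$,*
$$
r_{\rm crit}(n,\lambda)=\Theta\big(\min\{n,\;1+n/\lambda\}\big),
$$
*with constants depending only on the family. For $0\le\lambda\le c$, we have $r_{\rm crit}(n,\lambda)=n$.*

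At the usual statistical choice $\lambda\asymp\sqrt n$, the required search rank is thus of order $\sqrt n$, even for targets of rank $O(\log n)$.

### 5.2 Weak Signals without Regularization

If the target is small and incoherent, stationarity limits the saturated mass in every row and column. Saturated entries then cannot support a large $\sigma_r(M)$, and the usual trade between rank and conditioning returns.

**Theorem 5.3 (Weak signals).** *Suppose $\psi''\le\beta$ on $\mathbb R$ and $\psi''\ge\alpha$ on $[-2,2]$, and put $\kappa=\beta/\alpha$. Let $M^\star=P_\star\Sigma_\star Q_\star^\top$ have rank $r_\star\ge1$, and suppose all rows of $P_\star$ and $Q_\star$ have squared norm at most $\chi r_\star/n$. If*
$$
\|M^\star\|_{\max}\le\frac1{8\kappa^2r_\star\sqrt\chi}\qquad\text{and}\qquad r\ge(1+2\kappa^2)r_\star,
$$
*then every SOSP of the noiseless objective $h_0$ satisfies $UV^\top=M^\star$.*

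No bound is imposed on the candidate $UV^\top$. For the logistic loss, $r\ge13r_\star$ meets the rank condition. The targets of Theorem 4.3 have $r_\star=1$ and $\chi=O(1)$, so at bounded rank and coherence the signal condition can be improved by at most a constant factor.

## 6 Conclusion

We determined how much rank over-parameterization logistic PCA needs in the worst case when the model is correct. Without regularization it needs full rank, because saturation lets a spurious solution occupy every available direction at bounded cost per entry. Weight decay lowers the threshold to order $n/\lambda$, and weak incoherent signals lower it to order $r_\star$. The exact threshold for rank-one targets, which lies between $c\sqrt n$ and $n$, remains open.

## A Appendix Overview

- Appendix B proves the certificate and the trap criterion, builds the counterexamples, and transfers them to sampled data and softmax.
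- Appendix C proves the positive results and the sharp threshold.
- Appendix D states the limitations.

## B Detailed Proofs for Sections 3 and 4

### B.1 Proof of Lemma 3.2

Stationarity gives $GV=-\lambda U$ and $G^\top U=-\lambda V$. With $\dot M=\dot UV^\top+U\dot V^\top$, the Hessian condition implies
$$
0\le\beta\|\dot M\|_F^2+2\langle G,\dot U\dot V^\top\rangle+\lambda\big(\|\dot U\|_F^2+\|\dot V\|_F^2\big).\tag{3}
$$

Suppose first that $\lambda=0$ and $\operatorname{rank}M<r$. One factor has a kernel, say $Us=0$ with $\|s\|=1$. Taking $\dot U=\epsilon xs^\top$ and $\dot V=\epsilon^{-1}ys^\top$ in (3) and letting $\epsilon\to0$ gives $x^\top Gy\ge0$ for all $x,y$. Hence $G=0$, and all claims follow.

In the other cases we may assume $U=[P\Sigma^{1/2},0]$ and $V=[Q\Sigma^{1/2},0]$. For $\lambda>0$, this follows from $\lambda U^\top U=-U^\top GV=\lambda V^\top V$ and a common rotation. For $\lambda=0$ and rank $r$, it follows from a substitution $(UR,VR^{-\top})$, which preserves SOSPs.

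Thus $G=-\lambda PQ^\top+G_\perp$ with $P^\top G_\perp=0$ and $G_\perp Q=0$. If $G_\perp\ne0$, choose unit vectors $x\perp P$ and $y\perp Q$ with $x^\top Gy=-\|G_\perp\|_{\rm op}$. The direction $(xe_r^\top,ye_r^\top)$ has $\|\dot M\|_F^2=2\sigma_r(M)$, so (3) gives (1).

If $\operatorname{rank}M<r$, then $\sigma_r(M)=0$. If $\operatorname{rank}M=n$, then $G_\perp=0$. Either way $-G\in\lambda\,\partial\|M\|_*$, so $h_\lambda(U,V)=F_\lambda(M)=\min F_\lambda$. ∎

### B.2 Proof of Proposition 4.2

**Two quadratic forms.** Write $\mathcal E=D-D_1$, where
$$
D(\xi)=\sum_{i<j}m_im_ja_ia_jM_{ij}(\xi_i-\xi_j)^2,\qquad
D_1(\xi)=\sum_{i<j}m_im_j\frac{a_i^2a_j^2}{\psi''(M_{ij})}(\xi_i-\xi_j)^2 .
$$
Every type-constant vector has the form $x=a\circ\xi$, with values $a_i\xi_i$. By (T2), the symmetric array $m_im_ja_ia_jM_{ij}$ has zero row sums. The usual Laplacian identity gives
$$
-x^\top Mx=D(\xi).\tag{4}
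$$
By (T3), $D>D_1\ge0$ on nonconstant vectors. Hence $M\preceq0$ has rank $N-1=r$. By compactness modulo constants, $D_1\le\rho D$ for some $\rho<1$.

**Curvature of the rank constraint.** For an arbitrary $H\in\mathbb R^{n\times n}$, set
$$
W=\sum_{k,l}\psi''(M_{kl})H_{kl}^2,\qquad p=Ha,\qquad q=H^\top a,\qquad R=-M^\dagger\succeq0 .
$$
Cauchy–Schwarz over all $n^2$ entries gives, for $x=a\circ\xi$,
$$
\langle p-q,x\rangle=\sum_{k,l}H_{kl}a_ka_l(\xi_k-\xi_l)\le\sqrt{2WD_1(\xi)}\le\sqrt{2\rho W\,(-x^\top Mx)} .
$$
Choosing $x=R(p-q)$ yields $(p-q)^\top R(p-q)\le2\rho W$. Therefore
$$
q^\top Rp\ge-\tfrac14(p-q)^\top R(p-q)\ge-\tfrac\rho2W.\tag{5}
$$

Now let $H$ be small with $\operatorname{rank}(M+H)\le r$. In the decomposition $\operatorname{range}M\oplus\ker M$, the first diagonal block of $M+H$ is invertible, so its Schur complement vanishes. Since $a\in\ker M$,
$$
a^\top Ha=a^\top HM^\dagger Ha+O(\|H\|_F^3)=-q^\top Rp+O(\|H\|_F^3).
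$$

**Conclusion.** We have $\|M+H\|_*\ge-\langle\Pi,M+H\rangle=\|M\|_*-\langle\Pi,H\rangle$. Taylor expansion, (T1) and (5) give
$$
F_\lambda(M+H)-F_\lambda(M)\ge-a^\top Ha+\tfrac12W-O(\|H\|_F^3)\ge\tfrac{1-\rho}2W-O(\|H\|_F^3).
$$
Since $W$ is positive definite in $H$, quadratic growth follows. Finally, $h_\lambda(U,V)\ge F_\lambda(UV^\top)$ with equality at $(X,-X)$. ∎

### B.3 A Common Construction

Given symmetric block-constant data, signs $z_i\in\{\pm1\}$ and trial diagonal values $M_{ii}$, define
$$
a_i=z_i\sqrt{Y_{ii}+\lambda/m_i-\mu(M_{ii})},\qquad M_{ij}=\mu^{-1}(Y_{ij}-a_ia_j)\quad(i\ne j).\tag{6}
$$
Whenever these expressions are defined, (T1) holds, because $\Pi$ equals $1/m_i$ on the $i$th diagonal block and zero elsewhere. Condition (T2) becomes
$$
-M_{ii}=\frac1{m_ia_i}\sum_{j\ne i}m_jM_{ij}a_j.\tag{7}
$$
In both constructions, we exhibit a box of diagonal values that (7) maps continuously into itself and apply Brouwer's theorem.

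We also use an elementary bound. If $\psi''\le b$ between $M^\star_{kl}$ and $M_{kl}$, then that entry contributes at least
$$
\big(\mu(M_{kl})-Y_{kl}\big)^2/(2b)\tag{8}
$$
to $L(M)-L(M^\star)$. All entries contribute nonnegatively.

### B.4 Proof of Theorem 4.3

Let $\vartheta=1/50$. Type $0$ has size $m=n-r$ and value $x_0=\vartheta$. Types $i=1,\dots,r$ are singletons with $x_i=6+i/r$. Take all $z_i=1$, and assume $n\ge Cr^2$ for a large absolute constant $C$. Put $M_{ii}=-\tau_i$, where
$$
\tau_0\in[0,\vartheta^2/10],\qquad \tau_i\in[3,n]\quad(i\ge1).
$$

**Entries involving type $0$.** On $[-1/5,1/5]$ we have $0.24\le\psi''\le0.25$. Hence (6) gives $a_0\in[0.48\vartheta,0.53\vartheta]$. For $i\ge1$, we have $0.95\le a_i^2\le\mu(x_i^2)<1$, and so $a_0a_i\in[0.46\vartheta,0.53\vartheta]$.

Lowering the logit $\vartheta x_i$ by $2.3\vartheta$ lowers its mean by more than $0.53\vartheta$. Thus $M_{i0}\in[3.7\vartheta,7\vartheta]$, and
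$$
a_0a_i\left(M_{i0}-\frac{a_0a_i}{\psi''(M_{i0})}\right)\ge0.46\vartheta\,(3.7\vartheta-2.3\vartheta)\ge\vartheta^2/2.\tag{9}
$$

**Entries between singletons.** Let $g(s)=\log\mu(e^s)$. With $\theta=e^s$,
$$
g''(s)=\theta\,(1-\mu(\theta))\,(1-\theta\mu(\theta)),
$$
which is bounded above by a negative constant for $\theta\in[36,49]$. Strong midpoint concavity gives an absolute $c_1>0$ such that, for distinct $i,j\ge1$,
$$
p_{ij}:=Y_{ij}-a_ia_j\ge\mu(x_ix_j)-\sqrt{\mu(x_i^2)\mu(x_j^2)}\ge c_1(i-j)^2/r^2 .
$$
Also $p_{ij}\le0.05$. Hence $M_{ij}$ is defined, and for an absolute $C_1$,
$$
-\frac1{p_{ij}}\le M_{ij}<0,\qquad \frac1{\psi''(M_{ij})}\le\frac2{p_{ij}},\qquad \sum_{j\ge1,\,j\ne i}\frac1{p_{ij}}\le C_1r^2.\tag{10}
$$

**Fixed point.** For $i\ge1$, the sum in (7) lies in $[m\vartheta^2-C_1r^2,\,4m\vartheta^2]$. For large $C$, the right side of (7) therefore lies in $[3,n]$. For $i=0$, it lies in $[0,15r/m]\subset[0,\vartheta^2/10]$. Brouwer's theorem gives (T2).

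**Stability and loss.** Using $(\xi_i-\xi_j)^2\le2(\xi_i-\xi_0)^2+2(\xi_j-\xi_0)^2$ with (9) and (10),
$$
\mathcal E(\xi)\ge\big(m\vartheta^2/2-6C_1r^2\big)\sum_{i\ge1}(\xi_i-\xi_0)^2 .
$$
This proves (T3) for large $C$. By (8) with $b=1/4$, the block of type $0$ contributes at least $2m^2a_0^4\ge cn^2$ to the excess loss. Proposition 4.2 completes the proof. ∎

### B.5 Proof of Theorem 4.4

Set $A=2000$.

**Lemma B.1 (Separated points).** *For $N\ge2$ there are unit vectors $s_1,\dots,s_N\in\mathbb R^d$ such that $\phi_{ij}=1-\langle s_i,s_j\rangle$ satisfies $\phi_{ij}\ge\delta$ for $i\ne j$ and $\sum_{j\ne i}1/\phi_{ij}\le AN$. One may take either $(d,\delta)=(4,N^{-2/3}/32)$ or $(d,\delta)=(\lceil16\log N\rceil,1/2)$.*

*Proof.* Let $q=\lceil N^{1/3}\rceil\le2N^{1/3}$. Choose $N$ points of $\frac1{2q}\{0,\dots,q-1\}^3$ and lift them to the upper unit hemisphere in $\mathbb R^4$. Points at $\ell_\infty$ grid distance $\ell$ have $\phi_{ij}\ge\ell^2/(8q^2)$, and each point has at most $26\ell^2$ others at that distance. The sum is therefore at most $208q^3\le AN$.

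For the second choice, take independent normalized sign vectors. By Hoeffding's inequality, an inner product exceeds $1/2$ with probability at most $e^{-d/8}\le N^{-2}$. A union bound finishes the proof. ∎

**The target.** Let $N=r+1\ge7$ and $t=n/N$. Use the first choice in Lemma B.1 for case (a), and the second for case (b). Form two communities:

- $\lceil N/2\rceil$ types with $z_i=1$, containing $\lceil n/2\rceil$ indices;
- $\lfloor N/2\rfloor$ types with $z_i=-1$, containing $\lfloor n/2\rfloor$ indices.

Divide each community's indices as evenly as possible, so that $t/3\le m_i\le3t$. Assign to each community an initial segment of the vectors from the lemma, and write $s_i$ for the vector of type $i$. The lemma's bounds hold within each community. Define
$$
K=\max\{10^6A,|\theta_c|\},\quad \theta_0=-3K,\quad y=\mu(\theta_0),\quad \epsilon=\frac1{2400A},\quad n_0=\frac1\epsilon,
$$
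$$
M^\star_{ij}=\theta_0+K\big(z_iz_j-\langle s_i,s_j\rangle\big).
$$
The target has rank at most $d+2\le k\le r$, entries in $[-5K,-K]$, and nuclear norm at most $5Kn$. We take $B=5K$. For sufficiently small $c$, both cases of the theorem imply
$$
\lambda\le\frac{y\,\delta\,t}{1440K}.\tag{11}
$$
By Assumption 3.1, for $\theta\le-K$,
$$
\mu(\theta),\ \psi''(\theta)\in\big[\tfrac y2e^{\theta-\theta_0},\,2ye^{\theta-\theta_0}\big],\qquad \tfrac12\mu(\theta)\le\psi''(\theta)\le2\mu(\theta).\tag{12}
$$

**Entrywise estimates.** Put $M_{ii}=\theta_0-\tau_i$ with $\tau_i\in[800N,30KN]$. By (6), (11) and (12),
$$
a_i=z_i\sqrt y\,u_i,\qquad u_i>0,\qquad 1-\epsilon\le u_i^2\le1+\epsilon\delta .
$$

Suppose $i\ne j$ are in the same community. Integrating (12) gives $Y_{ij}-y\ge\frac y2(e^{K\phi_{ij}}-1)$. Since $a_ia_j\le y(1+\epsilon\delta)$ and $\phi_{ij}\ge\delta$,
$$
\tfrac y4\big(e^{K\phi_{ij}}-1\big)\le Y_{ij}-a_ia_j\le Y_{ij}.
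$$
Thus $M_{ij}$ is defined. Using (12) and $-\log(1-e^{-s})\le1/s$, we get
$$
|M_{ij}-\theta_0-K\phi_{ij}|\le3+\frac1{K\phi_{ij}},\qquad \frac y{\psi''(M_{ij})}\le\frac8{K\phi_{ij}} .
$$

Suppose $i,j$ are in different communities. Then $0<Y_{ij}\le y$, so $Y_{ij}-a_ia_j\in[y/2,3y]$. As $3y\le\mu(-K)$, the entry $M_{ij}$ is defined. By (12), $|M_{ij}-\theta_0|\le2$ and $y/\psi''(M_{ij})\le4$.

Let $\Phi_{ij}=\phi_{ij}\mathbf 1\{z_i=z_j\}$. The $N\times N$ array of block values is therefore
$$
(M_{ij})=\theta_0\mathbf 1\mathbf 1^\top+K\Phi+E-\operatorname{diag}(\tau),
$$
where $E$ is symmetric with zero diagonal, and for each $i$,
$$
\sum_j|E_{ij}|\le4N,\qquad \sum_{j\ne i}\frac y{\psi''(M_{ij})}\le12N.\tag{13}
$$

**Fixed point.** Equation (7) is equivalent to
$$
m_iu_i\tau_i=K\sum_j\Phi_{ij}m_ju_j+z_i\theta_0\sum_jm_jz_ju_j+z_i\sum_jE_{ij}m_jz_ju_j.\tag{14}
$$
We bound the three terms in order.

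1. Each type has at least $N/4$ others in its community. Cauchy–Schwarz and Lemma B.1 give $\sum_j\Phi_{ij}\ge N/(16A)$. The first term therefore lies in $[Kn/(96A),\,4Kn]$.
2. The community sizes differ by at most one. The second term has magnitude at most $3K(1+\epsilon n)\le Kn/(400A)$.
3. By (13), the third term has magnitude at most $24n\le Kn/(400A)$.

The right side of (14) thus lies in $[Kn/(200A),\,5Kn]$. Dividing by $m_iu_i\in[t/6,6t]$ gives a value in $[800N,30KN]$. Brouwer's theorem gives (T2).

**Stability.** Let $x$ be type-constant, put $v_i=m_ix_i$, and suppose $\sum_iz_iv_i=0$. The sums of $v$ over the two communities then have a common value $\omega$. Since Gram matrices are positive semidefinite, $v^\top\Phi v\le2\omega^2$. Hence
$$
x^\top Mx\le(4\theta_0+2K)\omega^2+(4N-800N)\|v\|^2\le-265\,n\|x\|^2,
$$
where we used $\|v\|^2\ge(t/3)\sum_im_ix_i^2=(t/3)\|x\|^2$.

These vectors form a space of dimension $N-1$, so $M$ has $N-1$ eigenvalues at most $-265n$. Its remaining type-constant eigenvector is $a$. Given a nonconstant $\xi$, subtract a constant so that $x=a\circ\xi\perp a$. Then (4) gives $D(\xi)\ge265n\|x\|^2$, while (13) gives
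$$
D_1(\xi)\le2\sum_im_ia_i^2\xi_i^2\sum_{j\ne i}\frac{m_ja_j^2}{\psi''(M_{ij})}\le144\,n\|x\|^2 .
$$
This proves (T3).

**Excess loss.** At least $n^2/3$ entries join different communities. Each has residual at least $y/2$, and $\psi''\le6y$ between $M^\star_{ij}$ and $M_{ij}$. By (8), $L(M)-L(M^\star)\ge yn^2/144$. By (11), $\lambda\|M^\star\|_*\le yn^2/288$. Consequently
$$
F_\lambda(M)\ge F_\lambda(M^\star)+yn^2/288\ge\inf h_\lambda+yn^2/288 .
$$
Proposition 4.2 completes the proof. ∎

### B.6 Proof of Proposition 4.5

Constants in this proof may depend on the fixed instance, but not on $t$. Let $M_0=U_0V_0^\top$ be the repeated trap. Its factors have bounded rows and singular values of order $\sqrt n$. Write $L=\bar L-\langle\Xi,\cdot\rangle$, where $\bar L$ is the noiseless loss and $\Xi=Y-\mu(M^\star)$.

An $n\times n$ matrix with independent, centered, bounded entries has operator norm $O(\sqrt n)$ with probability tending to one (Vershynin, 2018, Theorem 4.4.5). By Hoeffding's inequality, all rows of $\Xi V_0$ and $\Xi^\top U_0$ have norm $O(\sqrt{n\log n})$ with probability tending to one. We work on these events.

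**A constrained minimizer.** The repeated matrix splits into $t^2$ copies of the original, and taking submatrices does not increase rank. Summing Proposition 4.2 over the copies gives $\eta,c_0>0$, independent of $t$, such that
$$
\bar L(UV^\top)\ge\bar L(M_0)+c_0\|UV^\top-M_0\|_F^2
$$
on the compact set $\mathcal B$ where each row of $(U,V)$ is within $\eta$ of the corresponding row of $(U_0,V_0)$.

Let $\Gamma(U)=U_0^\dagger U-I$, and let $(U,V)$ minimize $\Psi=L(UV^\top)+n^2\|\Gamma(U)\|_F^2$ over $\mathcal B$. Put $\Delta=UV^\top-M_0$. Comparison with $(U_0,V_0)$ gives
$$
c_0\|\Delta\|_F^2+n^2\|\Gamma\|_F^2\le\sqrt{2r}\,\|\Xi\|_{\rm op}\|\Delta\|_F .
$$
Hence $\|\Delta\|_F=O(\sqrt n)$ and $\|\Gamma\|_F=O(n^{-1/2})$. The identities
$$
U_0^\dagger\Delta=(I+\Gamma)V^\top-V_0^\top,\qquad (U-U_0)V_0^\top=\Delta-U(V-V_0)^\top
$$
then give $\|V-V_0\|_F=O(1)$ and $\|U-U_0\|_F=O(1)$.

**The constraints are inactive.** Fix all variables except row $k$ of $U$. On the ball for this row, $\Psi$ is strongly convex with modulus $\Omega(n)$. Its gradient at the center has three parts:

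- The loss gradient with $V_0$ in place of $V$ is $-(\Xi V_0)_k$, because $\nabla\bar L(M_0)V_0=0$.
- Replacing $V_0$ by $V$ changes this by $O(\sqrt n\,\|V-V_0\|_F)=O(\sqrt n)$.
- The columns of $U_0^\dagger$ have norm $O(1/n)$, so the penalty contributes $O(\sqrt n)$.

The row therefore lies within $O(\sqrt{\log n/n})<\eta$ of its center. The same argument applies to the rows of $V$. Thus $(U,V)$ is an unconstrained local minimum of $\Psi$.

**Removing the penalty.** The substitution $(UR,VR^{-\top})$ with $R=(I+\Gamma)^{-1}(I+(1-s)\Gamma)$ preserves the product and multiplies $\Gamma$ by $1-s$. Local minimality forces $\Gamma=0$. Any nearby pair $(U',V')$ can be moved, using $R=(I+\Gamma(U'))^{-1}$, to a nearby pair with the same product and zero penalty. Hence $(U,V)$ is a local minimum of $h_0$. Finally,
$$
L(UV^\top)-L(M^\star)\ge\bar L(M_0)-\bar L(M^\star)-\langle\Xi,UV^\top-M^\star\rangle\ge cn^2-O(n^{3/2}).\qquad∎
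$$

### B.7 Proof of Corollary 4.6

Apply Appendix B.5 to the Poisson loss with $\lambda=0$ and $N=r+2$. Since $n$ and $N$ are even, the two communities can be given identical vectors and type sizes. The fixed-point map preserves the convex set on which corresponding types have equal $\tau_i$. A fixed point in this set has $\mathbf 1^\top a=0$.

The resulting trap $M$ has rank $r+1$, and $\mathbf 1\in\operatorname{range}M$. Hence $M_c=M(I-\mathbf 1\mathbf 1^\top/n)$ has rank $r$. Direct minimization over row shifts gives
$$
S(M')=\min_bL(M'+b\mathbf 1^\top)+\text{const},
$$
with a unique minimizer $b(M')$ that is continuous in $M'$. Since $\nabla L(M)\mathbf 1=-aa^\top\mathbf 1=0$, the optimal shift of $M_c$ is $M$.

If $M'$ is near $M_c$ and has rank at most $r$, then $M'+b(M')\mathbf 1^\top$ is near $M$ and has rank at most $r+1$. Proposition 4.2 gives $S(M')\ge S(M_c)$. Moreover, $S(M_c)-S(M^\star)=L(M)-L(M^\star)\ge cn^2$. ∎

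## C Additional Proofs for Section 5

### C.1 Proof of Theorem 5.1

By Lemma 3.2, it suffices to exclude $\operatorname{rank}M=r$. Suppose this rank is attained, and put $\sigma=\sigma_r(M)$ and $Z=G-\nabla L(M^\circ)$. By (1), each of the $r$ singular pairs $(p,q)$ of $M$ satisfies $p^\top Zq\le-(\lambda-\nu)$. Hence
$$
\|Z\|_F^2\ge r(\lambda-\nu)^2,\qquad -\langle Z,M\rangle\ge r(\lambda-\nu)\sigma,\qquad \|Z\|_{\rm op}\le\lambda+\nu+\beta\sigma .
$$
Since $\mu$ is increasing and $\beta$-Lipschitz, $\|Z\|_F^2\le\beta\langle Z,M-M^\circ\rangle$. Combining these inequalities,
$$
r(\lambda-\nu)(\lambda-\nu+\beta\sigma)\le\beta(\lambda+\nu+\beta\sigma)\|M^\circ\|_* .
$$
Because $\frac{\lambda+\nu+\beta\sigma}{\lambda-\nu+\beta\sigma}\le\frac{\lambda+\nu}{\lambda-\nu}$, this contradicts (2). ∎

### C.2 Proof of Corollary 5.2

These families satisfy Assumption 3.1 and have bounded $\psi''$. Lemma 3.2 and Theorem 5.1 give $r_{\rm crit}\le\min\{n,1+\beta Bn/\lambda\}$.

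Let $r=\min\{n-1,\lfloor cn/\lambda\rfloor\}$, with $r=n-1$ when $\lambda=0$. If $r\ge80$, Theorem 4.4(b) gives $r_{\rm crit}\ge r+1$. Otherwise $n/\lambda$ is bounded by a constant, and $r_{\rm crit}\ge1$ suffices. For $\lambda\le c$ we have $r=n-1$, so $r_{\rm crit}=n$. ∎

### C.3 Proof of Theorem 5.3

Put $\Delta=M-M^\star$ and $J=\langle G,\Delta\rangle$. Split $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ keeps the entries of magnitude at most one. Since $\|M^\star\|_{\max}\le1$, each entry satisfies
$$
G_{kl}\Delta_{kl}\ge\alpha\min\{\Delta_{kl}^2,|\Delta_{kl}|\},\qquad G_{kl}^2\le\beta\,G_{kl}\Delta_{kl}.\tag{15}
$$
In particular, $\|\Delta_1\|_F\le\sqrt{J/\alpha}$, and it suffices to show $J=0$.

Let $P_\perp$ and $Q_\perp$ project onto the orthogonal complements of the column and row spaces of $M$. By Lemma 3.2, $G=P_\perp GQ_\perp$. Define
$$
\eta=\max\{\|M^\star Q_\perp\|_F,\|P_\perp M^\star\|_F\}.
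$$

**The saturated part.** Let $J_k$ be the contribution of row $k$ to $J$. Then $J_k=-\langle G_k,(M^\star Q_\perp)_k\rangle$, and (15) gives $\|G_k\|^2\le\beta J_k$. Hence $J_k\le\beta\|(M^\star Q_\perp)_k\|^2$.

This row norm is at most $\sqrt n\|M^\star\|_{\max}$. It is also at most $\sqrt{\chi r_\star/n}\,\eta$, because $M^\star Q_\perp=P_\star P_\star^\top M^\star Q_\perp$. Multiplying the two bounds and using (15), row $k$ of $\Delta_2$ has $\ell_1$ norm at most
$$
J_k/\alpha\le\kappa\|M^\star\|_{\max}\sqrt{\chi r_\star}\,\eta\le\frac{\eta}{8\kappa\sqrt{r_\star}} .
$$
The same holds for columns, so $\|\Delta_2\|_{\rm op}\le\eta/(8\kappa\sqrt{r_\star})$.

**The missed part of the target.** We have $M^\star Q_\perp=-P_\star P_\star^\top\Delta Q_\perp$, and similarly for $P_\perp M^\star$. Thus
$$
\eta\le\|\Delta_1\|_F+\sqrt{r_\star}\|\Delta_2\|_{\rm op}\le\sqrt{J/\alpha}+\eta/8,
$$
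which gives $\eta\le\frac87\sqrt{J/\alpha}$.

**Applying the certificate.** Weyl's inequality gives
$$
\sigma_r(M)\le\sigma_{r-r_\star}(\Delta_1)+\|\Delta_2\|_{\rm op}\le\sqrt{\frac{J}{\alpha(r-r_\star)}}+\frac\eta{8\kappa\sqrt{r_\star}} .
$$
By (1) and $r-r_\star\ge2\kappa^2r_\star$,
$$
J=-\langle G,M^\star Q_\perp\rangle\le\beta\sigma_r(M)\sqrt{r_\star}\,\eta\le\left(\frac8{7\sqrt2}+\frac8{49}\right)J .
$$
The coefficient is less than one, so $J=0$ and $M=M^\star$. ∎

## D Limitations

The lower bounds are worst-case statements. The target depends on the search rank, and the constants are very far from practical values. We prove that the minima exist and are stable, but not that standard initializations reach them.

The matching lower bound in Corollary 5.2 uses targets of logarithmic rank. For rank six we obtain only order $\min\{n,(n/\lambda)^{3/5}\}$. The positive results require bounded $\psi''$, so they do not cover the Poisson or negative binomial families.
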